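# A Short Proof of the Error Exponents for Finite-Hypothesis Channel Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the problem of identifying a discrete memoryless channel from a finite list by probing it with chosen inputs. Mitran and Kavčić expressed the Bayesian error exponent through the limiting type of the input sequence. We give a short, self-contained proof of their theorem. Let $r$ be the normalized minimum of two likelihoods, and let $v$ be the output law of an auxiliary channel. Achievability follows from $D(r\|v)\ge0$, and the converse follows from $D(v\|r)\ge0$ and one variance bound. The proof uses no type counting, typical sets, exponential tilting, or duality.**

**The same inequalities give the exponent of irreducible Markov feedback policies. They also show that, for two channels, no feedback policy has a larger exponent than the best constant input.**

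***Index Terms*—Bayesian hypothesis testing, channel identification, Chernoff information, error exponent, feedback, Gibbs' inequality.**

## I. Introduction

In Bayesian hypothesis testing with independent, identically distributed observations, the probability of error decays exponentially at a rate found by Chernoff [3], [4]. In *channel identification*, each hypothesis $h$ is a channel $P^h[y\mid x]$, and the observer chooses the $n$ inputs with which the unknown channel is probed. There are two ways to make this choice.

*Open-Loop Policies:* The inputs are fixed before any output is seen.

*Feedback Policies:* Each input may depend on the earlier inputs and outputs.

The main theorem of Mitran and Kavčić [10, Th. 5] gives the open-loop exponent as a min–max of conditional divergences. They also found the exponent of irreducible Markov feedback policies [10, Th. 7], and showed that Markov feedback does not help with two hypotheses [10, Th. 8]. Hayashi [7] and Nitinawarat, Atia, and Veeravalli [11] extended the last result to all feedback policies. Our objective is a simpler proof of the main theorem. The feedback theorems will follow from the same argument.

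We first contrast our approach with the method of types. That is the method of [10] and, directly or through Sanov's theorem, of recent treatments of Chernoff exponents [8], [12]. It requires a count of the types, two-sided estimates for type classes, and the rounding of a channel to a joint type with a prescribed input marginal. For feedback, [10] also needs circular Markov types and a repair of their forbidden transitions.

A second approach is exponential tilting, as in Shannon, Gallager, and Berlekamp [13]. One constructs a tilted family and optimizes its parameter. One bound is then Chernoff's inequality, and the other is a change of measure on a typical set. The result is a one-parameter formula like that of [11], which must still be converted to the min–max form. With feedback, the proof in [7] passes through the weak and strong converses to Stein's lemma and then the Hoeffding exponent.

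The closest earlier work is the entropy method in large deviations, developed by Csiszár [5] and by Dupuis and Ellis [6]; see Yu [14] and Balsubramani [1] for recent accounts. Csiszár bounds the probability of an event by conditioning on it and passing to the marginal of the conditioned law. Our achievability step is that argument. A conditioned law vanishes outside the event, however, so the opposite bound needs separate work. In [14, Sec. 3.1], one chooses a law strictly inside the constraint, conditions it in turn, and approaches the boundary by continuity.

The simplification here is to use, in place of a conditioned law, the normalized minimum $r$ of the two likelihoods. This law has full support, so the opposite bound is the same inequality with its arguments exchanged. Moreover, the logarithm turns the minimum of the likelihoods into the maximum that appears in the theorem. The optimizing channel therefore never has to be computed.

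The exponents themselves are known, and so are the individual tools. Lemma 1 is the usual reduction to pairs (cf. [9]). Lemma 2 is an instance of the Gibbs variational principle that underlies [6], in the two-sided form known as the Gibbs–Bogoliubov inequality. The device of running a feedback policy on an auxiliary channel chosen input by input appears in [7]. Our contribution is the proof that results from applying these tools to $r$.

Section II fixes notation and proves the two lemmas. Section III proves the main theorem, Section IV treats feedback, and Section V gives an example. Section VI concludes, and the Appendix proves one elementary fact about convex functions.

## II. Preliminaries

The alphabets $\mathcal X,\mathcal Y$ and the hypothesis set $\mathcal H$ are finite, with $|\mathcal H|\ge2$. As in [10], the channels are memoryless, every $P^h[y\mid x]$ is positive, and every prior probability $\pi_h$ is positive. Logarithms are natural. We set

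$$\pi_{\min}\triangleq\min_h\pi_h,\qquad b\triangleq\max_{h,x,y}\log\frac1{P^h[y\mid x]}.$$

For a channel $V$ and a distribution $Q$ on $\mathcal X$, let

$$D(V\|P^h\mid Q)\triangleq\sum_xQ[x]\sum_yV[y\mid x]\log\frac{V[y\mid x]}{P^h[y\mid x]}.\tag{1}$$

This function is continuous and convex in $V$, and it vanishes at $V=P^h$. Each inner sum in (1) lies in $[0,b]$, and each $\log(P^h[y\mid x]/P^{h'}[y\mid x])$ lies in $[-b,b]$.

### A. Policies and Error Exponents

For a fixed input $x_1^n$, the observation is $y_1^n$, and its law under hypothesis $h$ is $p_h=\prod_tP^h[y_t\mid x_t]$. For a feedback policy $\xi=\{\xi_t\}$, the observation is $(x_1^n,y_1^n)$, and its law is

$$p_h=\prod_{t=1}^n\xi_t[x_t\mid x_1^{t-1},y_1^{t-1}]\,P^h[y_t\mid x_t].\tag{2}$$

In either case, the laws $p_h$ have a common support $\mathcal S$. We write $P_e^n$ for the error probability of the maximum *a posteriori* detector $\hat h$.

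*Definition 1:* The *type* $Q_n$ of $x_1^n$ is its empirical distribution. Given input sequences with $Q_n\to Q$, the *type error exponent* is $E_t(Q)\triangleq\lim_n-\frac1n\log P_e^n$. The *feedback error exponent* $E_f(\xi)$ is the same limit under the policy $\xi$, when it exists. □

### B. The Overlap of Two Hypotheses

For $h\ne h'$, define the *overlap* and the *overlap law* by

$$\Omega_{h,h'}\triangleq\sum_{\omega\in\mathcal S}\min\{p_h[\omega],p_{h'}[\omega]\},\qquad r\triangleq\frac{\min\{p_h,p_{h'}\}}{\Omega_{h,h'}}.$$

*Lemma 1:* We have

$$\pi_{\min}\max_{h\ne h'}\Omega_{h,h'}\le P_e^n\le\binom{|\mathcal H|}2\max_{h\ne h'}\Omega_{h,h'}.\qquad\square$$

*Proof:* Write $P_e^n=\sum_\omega\sum_{h\ne\hat h(\omega)}\pi_hp_h[\omega]$. The inner sum includes at least one member of every pair, which gives the lower bound. Since $\pi_hp_h\le\pi_{\hat h}p_{\hat h}$, each of its terms is at most $\min\{p_h,p_{\hat h}\}$. Thus $P_e^n$ is at most the sum of the overlaps of all unordered pairs. ■

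*Lemma 2:* For any distribution $v$ on $\mathcal S$, put $A\triangleq\log(v/p_h)$ and $B\triangleq\log(v/p_{h'})$. Then

$$\mathbb E_r\max\{A,B\}\;\le\;-\log\Omega_{h,h'}\;\le\;\mathbb E_v\max\{A,B\}.\tag{3}$$

□

*Proof:* We have $\max\{A,B\}=\log(v/r)-\log\Omega_{h,h'}$. The two inequalities therefore say that $D(r\|v)\ge0$ and $D(v\|r)\ge0$. ■

## III. The Open-Loop Exponent

We first prove the main theorem and then show how its exponent can be evaluated.

### A. The Main Theorem

*Theorem 1 (Mitran and Kavčić [10, Th. 5]):* For any distribution $Q$ on $\mathcal X$ and any input types $Q_n\to Q$, the exponent $E_t(Q)$ exists and equals $\min_{h\ne h'}C_{h,h'}(Q)$, where

$$C_{h,h'}(Q)\triangleq\min_V\max\left\{D(V\|P^h\mid Q),\,D(V\|P^{h'}\mid Q)\right\}.\tag{4}$$

At every minimizing $V$, the two divergences are equal. □

*Proof:* The last statement is Lemma 3 (see the Appendix). Fix $h\ne h'$ and an input $x_1^n$ of type $Q_n$. We apply Lemma 2 with $v=\prod_tV[y_t\mid x_t]$ for two choices of the channel $V$. For either choice,

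$$A=\sum_{t=1}^n\log\frac{V[Y_t\mid x_t]}{P^h[Y_t\mid x_t]},\qquad B=\sum_{t=1}^n\log\frac{V[Y_t\mid x_t]}{P^{h'}[Y_t\mid x_t]}.\tag{5}$$

*Part 1:* Let $V[y\mid x]$ be the average of $r[Y_t=y]$ over the $nQ_n[x]$ times at which $x_t=x$. Rows for unused inputs are arbitrary. Grouping the terms of (5) by input gives

$$\mathbb E_rA=nD(V\|P^h\mid Q_n),\qquad\mathbb E_rB=nD(V\|P^{h'}\mid Q_n).$$

By the left inequality in (3),

$$-\log\Omega_{h,h'}\ge\max\{\mathbb E_rA,\mathbb E_rB\}\ge nC_{h,h'}(Q_n).\tag{6}$$

*Part 2:* Let $V$ attain $C_{h,h'}(Q_n)$, so that $\mathbb E_vA=\mathbb E_vB=nC_{h,h'}(Q_n)$. Under $v$, the difference $A-B$ has mean zero and is a sum of $n$ independent terms in $[-b,b]$. Hence $\mathbb E_v(A-B)^2\le nb^2$. By the right inequality in (3),

$$-\log\Omega_{h,h'}\le\mathbb E_v\frac{A+B+|A-B|}2\le nC_{h,h'}(Q_n)+\frac b2\sqrt n.\tag{7}$$

The inner sums in (1) lie in $[0,b]$, so $|C_{h,h'}(Q_n)-C_{h,h'}(Q)|\le b\|Q_n-Q\|_1\to0$. Thus $-\frac1n\log\Omega_{h,h'}\to C_{h,h'}(Q)$, and Lemma 1 completes the proof. ■

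*Remark:* The proof gives a bound for every $n$ and every input sequence:

$$-\log\binom{|\mathcal H|}2\le-\log P_e^n-nE_t(Q_n)\le\frac b2\sqrt n+\log\frac1{\pi_{\min}}.$$

### B. Evaluating the Exponent

None of our three theorems needs the form of the minimizer. For computation, we recover it [10, Th. 6], together with the one-parameter formula of [11], from a standard identity. For $0\le\lambda\le1$, let

$$V_\lambda[y\mid x]\triangleq\frac{P^h[y\mid x]^\lambda P^{h'}[y\mid x]^{1-\lambda}}{N_\lambda(x)},\qquad\psi(\lambda)\triangleq-\sum_xQ[x]\log N_\lambda(x),$$

where $N_\lambda(x)$ is the normalizing constant.

*Proposition 1:* There is a $\lambda^*\in[0,1]$ with $D(V_{\lambda^*}\|P^h\mid Q)=D(V_{\lambda^*}\|P^{h'}\mid Q)$. For any such $\lambda^*$, the channel $V_{\lambda^*}$ attains (4), and $C_{h,h'}(Q)=\psi(\lambda^*)=\max_\lambda\psi(\lambda)$. □

*Proof:* The first divergence minus the second is continuous in $\lambda$, nonnegative at $0$, and nonpositive at $1$. Hence $\lambda^*$ exists. Expanding the logarithms gives

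$$\lambda D(V\|P^h\mid Q)+(1-\lambda)D(V\|P^{h'}\mid Q)=D(V\|V_\lambda\mid Q)+\psi(\lambda).$$

Therefore $C_{h,h'}(Q)\ge\psi(\lambda)$ for every $\lambda$. Taking $\lambda=\lambda^*$ and $V=V_{\lambda^*}$ shows that both divergences of $V_{\lambda^*}$ equal $\psi(\lambda^*)$. ■

## IV. Identification With Feedback

We now apply Lemma 2 to the laws (2). Only the choice of $v$ changes.

### A. Two Hypotheses and Arbitrary Policies

The next theorem contains [10, Cor. 1 and Th. 8], in the stronger form due to [7] and [11]. Let $\mathcal H=\{h,h'\}$. Write $c(x)\triangleq C_{h,h'}(\delta_x)$, where $\delta_x$ is the point mass at $x$, and let $c^*\triangleq\max_xc(x)$.

*Theorem 2:* For every $n$ and every feedback policy,

$$-\log P_e^n\le nc^*+\frac b2\sqrt n+\log\frac1{\pi_{\min}}.\tag{8}$$

Repeating an input that maximizes $c(x)$ attains the exponent $c^*$. It is therefore optimal among open-loop policies, Markov policies of any order, and all feedback policies. □

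*Proof:* By Theorem 1, for each $x$ there is a distribution $V[\cdot\mid x]$ whose divergences from $P^h[\cdot\mid x]$ and $P^{h'}[\cdot\mid x]$ both equal $c(x)$. Let $v$ be the law (2) with $V$ in place of $P^h$. The policy factors cancel in $A$ and $B$, so (5) holds with $X_t$ in place of $x_t$.

Under $v$, given $(X_1^t,Y_1^{t-1})$, the $t$th terms of $A$ and $B$ both have mean $c(X_t)$. Hence $\mathbb E_vA=\mathbb E_vB\le nc^*$. The terms of $A-B$ have conditional mean zero, so they are orthogonal and $\mathbb E_v(A-B)^2\le nb^2$. As in (7), we obtain $-\log\Omega_{h,h'}\le nc^*+\frac b2\sqrt n$, and Lemma 1 gives (8). Attainment is Theorem 1 with $Q=\delta_x$. ■

*Remark:* The order-$k$ Markov policies of [10] randomize their first $k$ inputs. A policy that repeats the best input after those $k$ steps still attains $c^*$, since a detector can discard the first $k$ observations.

### B. The Exponent of a Markov Policy

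Let $\mathcal H$ again be any finite set, and write $Z_t=(X_t,Y_t)\in\mathcal Z\triangleq\mathcal X\times\mathcal Y$. A *Markov policy* of order $k\ge0$ has $\xi_t>0$ for $t\le k$, and afterwards uses a fixed rule $\xi[x_t\mid z_{t-k}^{t-1}]$. Under hypothesis $h$, the process $Z_t$ is then a Markov chain of order $k$ with kernel

$$W^h[z_k\mid z_0^{k-1}]\triangleq\xi[x_k\mid z_0^{k-1}]\,P^h[y_k\mid x_k].$$

The set $\mathcal A$ of words $z_0^k$ on which $W^h$ is positive does not depend on $h$. The policy is *irreducible* if these chains are irreducible on $\mathcal Z^k$.

For a distribution $F$ on $\mathcal A$, let

$$D(F\|W^h)\triangleq\sum_{z_0^k}F[z_0^k]\log\frac{F[z_k\mid z_0^{k-1}]}{W^h[z_k\mid z_0^{k-1}]}.$$

This is a linear function minus a conditional entropy, so it is continuous and convex in $F$. Let $\mathcal F$ be the compact convex set of distributions on $\mathcal A$ under which $Z_0^{k-1}$ and $Z_1^k$ have the same law. Allowing mass outside $\mathcal A$, as [10] does, changes nothing below, because it makes every divergence infinite.

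For an irreducible policy, the stationary law $F^h$ of a word under $W^h$ lies in $\mathcal F$, has support $\mathcal A$, and satisfies $D(F^h\|W^h)=0$. We shall use the ergodic theorem [2]: in a finite irreducible Markov chain with any initial law, the frequency of each transition converges almost surely to its stationary probability.

*Theorem 3 (Mitran and Kavčić [10, Th. 7]):* For an irreducible Markov policy, $E_f(\xi)$ exists and equals $\min_{h\ne h'}K_{h,h'}$, where

$$K_{h,h'}\triangleq\min_{F\in\mathcal F}\max\left\{D(F\|W^h),\,D(F\|W^{h'})\right\}.$$

Equivalently, $E_f(\xi)$ is the minimum over $\mathcal F$ of the second smallest of the numbers $D(F\|W^h)$, $h\in\mathcal H$. At a minimizer, the two smallest of these numbers are equal. □

*Proof:* The second smallest entry of a list is the minimum, over pairs, of the larger entry. This gives the equivalence. A minimizer of the second expression attains $K_{h,h'}$ for the pair with the two smallest divergences, so Lemma 3 gives their equality.

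Fix $h\ne h'$ and $n>k$. For $F$ with support exactly $\mathcal A$, let $v$ be the law of the chain with $Z_1^k$ uniform and with kernel $F[z_k\mid z_0^{k-1}]$. Then

$$A=\sum_{t=k+1}^n\log\frac{F[Z_t\mid Z_{t-k}^{t-1}]}{W^h[Z_t\mid Z_{t-k}^{t-1}]}+O(1),\tag{9}$$

and likewise for $B$. The $O(1)$ term comes from the initial laws and is bounded uniformly in $n$ and $F$.

*Part 1:* Take $F=F_n$, the average over $k<t\le n$ of the law of $Z_{t-k}^t$ under $r$. Its support is $\mathcal A$, since every word of $\mathcal A$ begins some sequence in $\mathcal S$. By (9) and the left inequality in (3),

$$-\log\Omega_{h,h'}\ge(n-k)\max\left\{D(F_n\|W^h),\,D(F_n\|W^{h'})\right\}-O(1).$$

The difference between the laws of $Z_0^{k-1}$ and $Z_1^k$ under $F_n$ telescopes, so each of its entries has magnitude at most $1/(n-k)$. Every limit point of $F_n$ thus lies in $\mathcal F$. By compactness and continuity, $\liminf_n-\frac1n\log\Omega_{h,h'}\ge K_{h,h'}$.

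*Part 2:* Take any $F\in\mathcal F$ with support $\mathcal A$. The chain $v$ is irreducible, and its stationary word law is $F$. By (9) and the ergodic theorem, the bounded variables $A/n$ and $B/n$ converge almost surely to $D(F\|W^h)$ and $D(F\|W^{h'})$. The right inequality in (3) gives

$$\limsup_n-\frac1n\log\Omega_{h,h'}\le\max\left\{D(F\|W^h),\,D(F\|W^{h'})\right\}.$$

Apply this to $(1-\epsilon)F^*+\epsilon F^h$, where $F^*$ attains $K_{h,h'}$, and let $\epsilon\downarrow0$. Together with Part 1, this shows that $-\frac1n\log\Omega_{h,h'}\to K_{h,h'}$. Lemma 1 completes the proof. ■

## V. An Example

Consider two equally likely channels with binary outputs and

$$P^h[1\mid x]=P^{h'}[0\mid x]=\epsilon_x\in(0,1).$$

Fix an input sequence. Complementing all outputs exchanges $p_h$ and $p_{h'}$, so it preserves $r$. Each $Y_t$ is therefore uniform under $r$, and Part 1 of Theorem 1 selects the channel with uniform rows. That channel is $V_{1/2}$, and its two divergences are equal. By Proposition 1, it also serves in Part 2.

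It follows that $E_t(Q)=\sum_xQ[x]c(x)$, where $c(x)=-\log\big(2\sqrt{\epsilon_x(1-\epsilon_x)}\big)$. Since $P_e^n=\Omega_{h,h'}/2$, the bounds (6) and (7) become

$$e^{-b\sqrt n/2}\le\frac{2P_e^n}{\prod_{t=1}^n2\sqrt{\epsilon_{x_t}(1-\epsilon_{x_t})}}\le1.$$

Thus a single auxiliary law gives both the Bhattacharyya bound and its converse.

## VI. Conclusion

We have derived the open-loop exponent by comparing the overlap law with a product law, once in each direction of the divergence. Replacing the product law by a controlled law or a Markov law gives the two feedback theorems. The cost of this simplicity is a remainder of order $\sqrt n$ in (7), where finer methods give order $\log n$. The exponents are unaffected.

## Appendix

The following lemma is the mixing argument of [10, Lemmas 4 and 5], stated once for both uses.

*Lemma 3:* Let $f$ and $g$ be nonnegative, continuous, convex functions on a compact convex subset of $\mathbb R^d$, each vanishing somewhere. Then $\max\{f,g\}$ attains its minimum, and $f=g$ at every minimizer. □

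*Proof:* The minimum is attained by compactness. Suppose $f(u)>g(u)$, and choose $w$ with $f(w)=0$. At $(1-\epsilon)u+\epsilon w$, the value of $f$ is at most $(1-\epsilon)f(u)<f(u)$. For small $\epsilon>0$, the value of $g$ is also below $f(u)$. Hence $u$ is not a minimizer. The case $g(u)>f(u)$ is symmetric. ■

## References

[1] A. Balsubramani, "An information identity reveals the geometry of deviation events," arXiv:2609.38159, 2026.

[2] P. Brémaud, *Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues*. New York: Springer-Verlag, 1999.

[3] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, pp. 493–507, 1952.

[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. New York: Wiley, 1991.

[5] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, no. 3, pp. 768–793, 1984.

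[6] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. New York: Wiley, 1997.

[7] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, pp. 3807–3820, Aug. 2009.

[8] K. Landsman, "The Okinawa lectures on entropy," arXiv:2608.14523, 2026.

[9] C. C. Leang and D. H. Johnson, "On the asymptotics of M-hypothesis Bayesian detection," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, pp. 280–282, Jan. 1997.

[10] P. Mitran and A. Kavčić, "Error exponents for finite-hypothesis channel identification," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, Jan. 2006, doi:10.1109/TIT.2005.860468.

[11] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, pp. 2451–2464, Oct. 2013.

[12] A. Ramdas, "Log-optimal two-sample testing by betting," arXiv:2611.19062, 2026, App. E.4.

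[13] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, vol. 10, no. 1, pp. 65–103, 1967.

[14] L. Yu, "The entropy method in large deviation theory," arXiv:2210.13121, 2022.
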